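# Linear Gradient Overhead Is Optimal for Asynchronous Robust Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ machines that minimize a non-convex loss over an asynchronous network, with no server, while up to $f$ of them misbehave. Farhadkhani et al. (2023) showed that for $n\ge 11f$ this takes, to leading order, $1+f$ times as many stochastic gradients as fault-free training. They conjectured that this linear overhead is tight. We prove the conjecture for all algorithms, against the usual omniscient asynchronous adversary, and we determine the remaining terms of the rate. Let $f\ge1$, let $f/n$ be bounded away from $1/3$, and put $\delta=(1+f)/n$. With $T\ge2$ gradients per machine in expectation, the minimax squared gradient norm is of order

$$\min\Big\{L\Delta,\ \sqrt{\frac{\delta\sigma^2L\Delta}{T}}+\Big(\frac{\delta\zeta L\Delta}{T}\Big)^{2/3}+\frac{\delta L\Delta}{T}+\delta\zeta^2\Big\}.$$

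Here $L$ is the average smoothness, $\Delta$ the initial suboptimality, $\sigma^2$ the noise and $\zeta^2$ the heterogeneity. Our algorithm, DyNNA, improves the earlier theorem in its fault tolerance, its smoothness assumption and its rate. For every $n>3f$, our bounds on the number of gradients match up to a factor $O(\log\frac{2n}{n-3f})$. The lower bound holds in executions in which every machine is honest.

## 1 Introduction

In collaborative learning, $n$ machines, or *nodes*, train a model together without pooling their data. Node $i$ draws samples from its own distribution $\mathcal D_i$. A loss $q(\theta,x)$, with parameter $\theta\in\mathbb R^d$, gives it the local objective

$$Q^{(i)}(\theta)=\mathbb E_{x\sim\mathcal D_i}[q(\theta,x)].$$

The nodes look for a point at which the squared gradient norm of the average objective is at most $\epsilon$.

**Collaborative learning without faults.** Distributed SGD averages the stochastic gradients of all the nodes. To leading order it needs $\sigma^2/(n\epsilon^2)$ gradients per node, so the work is shared evenly.

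**Robustness issue.** Faults damage this scheme in two ways. A faulty node can lie, which rules out plain averaging. It can also stay silent, so that in an asynchronous network the others must proceed without $f$ of their peers. We ask how many additional gradients this costs.

**Table 1.** Guarantees for $f\ge1$, with $\delta=(1+f)/n$. The quantities $L$, $\Delta$ and the margin $\beta>0$ are treated as constants.

| Result | Network | Faults | Error floor | Gradients per node |
|---|---|---|---|---|
| MoNNA, Theorem 1 | asynchronous | $n\ge11f$ | $O(\delta\zeta^2)$ | $O\big(\frac{\delta\sigma^2}{\epsilon^2}+\frac{n(1+\zeta^2/\sigma^2)}{\epsilon}\big)$ |
| MoNNA, Corollary 2 | asynchronous | $n\ge(5+\beta)f$ | $O(f\delta\zeta^2)$ | $O\big(\frac{f\delta\sigma^2}{\epsilon^2}\big)$ to leading order |
| Shi et al. (2025) | synchronous, trusted server | $n\ge(2+\beta)f$ | $O(\delta\zeta^2)$ | $\tilde O\big(\frac{\delta\sigma^2}{\epsilon^2}+\frac1\epsilon\big)$ |
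| **DyNNA** | asynchronous | $n\ge(3+\beta)f$ | $O(\delta\zeta^2)$ | $O\big(1+\frac{\delta\sigma^2}{\epsilon^2}+\frac{\delta\zeta}{\epsilon^{3/2}}+\frac\delta\epsilon\big)$ |
| **Any algorithm**, $T\ge1$ | asynchronous | $n>3f$ | $\Omega(\delta\zeta^2)$ | $\Omega\big(1+\frac{\delta\sigma^2}{\epsilon^2}+\frac{\delta\zeta}{\epsilon^{3/2}}+\frac\delta\epsilon\big)$ |

### 1.1 Prior Work

El-Mhamdi et al. (2021) solved the asynchronous serverless problem for $n>3f$, at a much higher gradient cost and with an error measured by the largest pairwise gap between gradients. The closest work to ours is that of Farhadkhani et al. (2023). Their algorithm, MoNNA, combines momentum with nearest neighbor averaging (NNA). Gaucher et al. (2025) extended this analysis to sparse synchronous networks with a better breakdown point.

With a trusted server and synchrony, the term $\delta\sigma^2/\epsilon^2$ goes back to Karimireddy et al. (2021; 2022), who also proved the error floor $\Omega(f\zeta^2/n)$. Ruan et al. (2026) give tight error floors for robust distributed SGD. Shi et al. (2025) prove a lower bound with linear overhead, but only for methods that see the gradients through a black-box robust aggregator. Under stronger assumptions, methods that track individual nodes do better (Alistarh et al., 2018; Allen-Zhu et al., 2021). We know of no published lower bound for non-convex losses that gives linear overhead for unrestricted algorithms.

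### 1.2 Contributions

**Theoretical results.** Define

$$\mathcal T(\epsilon)=1+\delta\,\frac{L\Delta}{\epsilon}\Big(1+\frac{\sigma^2}{\epsilon}+\min\Big\{\frac{\zeta}{\sqrt\epsilon},\frac1{\sqrt\delta}\Big\}\Big).$$

For every $n>3f$, we show that the error floor is of order $\min\{f\zeta^2/(n-3f),L\Delta\}$. Above this floor, $\Omega(\mathcal T(\epsilon))$ gradients per node are necessary and $O(\mathcal T(\epsilon)\log\frac{2n}{n-3f})$ are sufficient.

**Freezing lucky nodes.** The lower bound uses the chain-like losses of Carmon et al. (2020) and Arjevani et al. (2023), on which progress requires a rare informative sample. Our scheduler suspends every node that draws such a sample. The other nodes cannot tell this from a crash, so each step along the chain must be discovered $f+1$ times. Suspending a process after seeing its coin flip is a classical device in lower bounds for consensus (Aspnes, 1998).

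**Overview of DyNNA.** The algorithm, *dyadic NNA*, writes the current gradient as a sum of increments over dyadic time intervals and aggregates each increment robustly. Its building blocks come from earlier work:

- Recursive gradient differences and normalized steps are used in SPIDER (Fang et al., 2018). Nested and tree-shaped differences appear in Zhou et al. (2018), Asi et al. (2021) and Arora et al. (2023).
- Gorbunov et al. (2023) use variance reduction against faulty nodes.
- The coordination phase follows the message validation of Bracha (1987) and the verified averaging used by Xiang and Vaidya (2016).
- The aggregation rule is NNA centered at the point chosen by Krum (Blanchard et al., 2017). Allouah et al. (2023) analyze related combinations.

We claim no novelty for these blocks or for the case $f=0$. Our contribution is the exact dependence on $f$ of every term of the complexity.

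### 1.3 Paper Organization

Section 2 fixes the model. Section 3 describes DyNNA and states its guarantees, and Section 4 explains the analysis. Section 5 states the lower bounds, and Section 6 discusses their scope. Complete proofs are in the appendices.

## 2 Problem Statement

Throughout, $n>3f$, and we write

$$h=n-f,\qquad \delta=\frac{1+f}{n},\qquad \kappa=\frac{f}{n-3f},\qquad \rho=\frac{1+f}{n-3f}.$$

**Communication model.** Nodes are linked by authenticated pairwise channels. An execution is a sequence of steps. In each step the adversary selects a node and may deliver one pending message to it. The node updates its state, possibly at random, and may then take one action: send a message, output its model $\hat\theta^{(i)}$, or make a *query*. A query by node $i$ at $\theta$ returns $\nabla q(\theta,x)$ for a fresh sample $x\sim\mathcal D_i$. Its mean is $\nabla Q^{(i)}(\theta)$. Each node outputs at most once.

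The adversary controls a fixed set of at most $f$ *faulty* nodes. It knows the instance and the whole past of the execution, but not future random draws. It is *admissible* if, almost surely, every non-faulty node takes infinitely many steps and every message between non-faulty nodes is delivered. This is the omniscient asynchronous adversary of El-Mhamdi et al. (2021). Farhadkhani et al. (2023) likewise put no restriction on the order in which messages arrive.

**Robustness.** As in the latter paper, $\mathcal C$ is any fixed set of $h$ non-faulty nodes, called *correct*. Let $Q=\frac1h\sum_{i\in\mathcal C}Q^{(i)}$, and let $\theta_0$ be the common initial model. The assumptions below hold for all $\theta,\theta'$.

**Assumption 1** (Average smoothness). $\frac1h\sum_{i\in\mathcal C}\|\nabla Q^{(i)}(\theta)-\nabla Q^{(i)}(\theta')\|^2\le L^2\|\theta-\theta'\|^2$.

**Assumption 2** (Bounded variance). $\mathbb E_{x\sim\mathcal D_i}\|\nabla q(\theta,x)-\nabla Q^{(i)}(\theta)\|^2\le\sigma^2$ for all $i\in\mathcal C$.

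**Assumption 3** (Heterogeneity). $\frac1h\sum_{i\in\mathcal C}\|\nabla Q^{(i)}(\theta)-\nabla Q(\theta)\|^2\le\zeta^2$.

**Assumption 4** (Initial gap). $Q(\theta_0)-\inf Q\le\Delta$.

MoNNA requires each $Q^{(i)}$ to be $L$-smooth, which is stronger than Assumption 1. Under Assumption 1, $Q$ is $L$-smooth and each correct $Q^{(i)}$ is $\sqrt nL$-smooth. Since $\|\nabla Q(\theta_0)\|^2\le2L\Delta$, only errors below $2L\Delta$ are of interest.

**Definition 1.** An algorithm is *$(f,\epsilon)$-resilient with cost $T$* if the following hold against every admissible adversary.

1. On every instance, every non-faulty node outputs almost surely.
2. Whenever Assumptions 1–4 hold for $\mathcal C$, each $i\in\mathcal C$ makes at most $T$ queries in expectation, and $\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\epsilon$.

Algorithms may depend on all the parameters of the problem.

## 3 DyNNA

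### 3.1 Description

DyNNA takes an accuracy parameter $\eta>0$. Set

$$\gamma=\frac\eta L,\qquad R=\Big\lceil\frac{L\Delta}{\eta^2}\Big\rceil,\qquad K=\lceil\log_2(64n^2)\rceil,\qquad J=\Big\lfloor\log_2\max\Big\{1,\min\Big\{\frac\zeta\eta,\frac1{\sqrt\rho}\Big\}\Big\}\Big\rfloor.$$

For $0\le j\le J$, set

$$\mu_j=256\rho\Big(2^{(3j+J)/2}+2^{j/2}\frac{\sigma^2}{\eta^2}\Big),\qquad p_j=\min\{1,\mu_j\},\qquad B_j=\lceil\mu_j\rceil .$$

The *level* of iteration $t$ is the largest $j\le J$ such that $2^j$ divides $t$. Thus iteration $0$ has level $J$. An iteration $t\ge1$ of level $j$ has the *parent* $s=t-2^j$.

Node $i$ starts from $\theta_0^{(i)}=\theta_0$ and runs iterations $t=0,\dots,R-1$. Iteration $t$ produces a new model $\theta_{t+1}^{(i)}$ and a gradient estimate $v_t^{(i)}$.

**Local phase.** At $t=0$, let $z_0^{(i)}$ be the mean of $1+\lfloor256\rho\sigma^2/\eta^2\rfloor$ queries at $\theta_0$. At $t\ge1$, with level $j$ and parent $s$, the node draws a private coin $\xi\sim\mathrm{Bernoulli}(p_j)$ and sets

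$$z_t^{(i)}=v_s^{(i)}+\frac{\xi}{p_j}\cdot\begin{cases}\hat g(\theta_t^{(i)})-\hat g(\theta_s^{(i)})&\text{if }j<J,\\ \hat g(\theta_t^{(i)})-v_s^{(i)}&\text{if }j=J.\end{cases}\tag{1}$$

Each $\hat g(\theta)$ is the mean of $B_j$ fresh queries at $\theta$. No query is made when $\xi=0$.

**Aggregation rule.** Let $y_S=(y^{(i)})_{i\in S}$, where $|S|=n-f$. For each $i\in S$, take the $n-2f$ vectors of $y_S$ nearest to $y^{(i)}$, itself included, and sum their squared distances to $y^{(i)}$. Let $\mathrm{Agg}(y_S)$ be the mean of the group with the smallest sum. Ties are broken by index.

The *proposal* of a set $S$ in iteration $t$ is the pair $(\theta_S^+,v_S)$ given by

$$v_S=\mathrm{Agg}\big((z_t^{(i)})_{i\in S}\big),\qquad \theta_S^+=\mathrm{Agg}\big((\theta_t^{(i)})_{i\in S}\big)-\gamma\frac{v_S}{\|v_S\|},\tag{2}$$

with the convention $0/0=0$.

**Coordination phase.** All messages are sent by the reliable broadcast of Bracha (1987). For $n>3f$, this deterministic protocol has three properties for each sender, iteration and round:

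- A non-faulty node delivers at most one message.
- If the sender is non-faulty, all non-faulty nodes eventually deliver the message it sent.
- If one non-faulty node delivers a message, all of them eventually deliver that message.

Malformed messages are ignored, and nodes keep serving earlier broadcasts after they move on. Node $i$ proceeds as follows.

- *Round $0$.* It broadcasts $(\theta_t^{(i)},z_t^{(i)})$. A round-$0$ message is *accepted* on delivery.
- *Round $k=1,\dots,K$.* Once it has accepted round-$(k-1)$ messages from $n-f$ senders, it broadcasts the set of these senders. A delivered round-$k$ message $S$, with $|S|=n-f$, is accepted once the round-$(k-1)$ messages of all members of $S$ are accepted.
- *Values.* The *value* of an accepted round-$1$ message $S$ is the proposal (2). For $k\ge2$, the value of an accepted round-$k$ message $S$ is the mean of the round-$(k-1)$ values of its members. The receiver computes these values itself.
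- *Update.* The pair $(\theta_{t+1}^{(i)},v_t^{(i)})$ is the mean of the values of $n-f$ accepted round-$K$ messages.

**Output.** Node $i$ selects the $\lceil R/2\rceil$ iterations with the smallest $\|v_t^{(i)}\|$. It draws $t$ uniformly among them and outputs $\theta_t^{(i)}$.

### 3.2 Computation & Communication Costs

For a target error $\epsilon$, there are $O(L\Delta/\epsilon)$ iterations, whatever the noise level. In each iteration a node starts $O(\log n)$ broadcasts, and only the first carries vectors. It spends $O(n^2(d+n)\log n)$ arithmetic operations on aggregation. No signatures, shared coins or exact consensus are needed. A reliable broadcast uses $O(n^2)$ messages, so an iteration of DyNNA needs more communication than an iteration of MoNNA.

### 3.3 Convergence & Robustness

**Theorem 1.** *Let $n>3f$. DyNNA always terminates. Suppose that Assumptions 1–4 hold and that $12\kappa\zeta^2\le\eta^2\le L\Delta$. Then every $i\in\mathcal C$ satisfies*

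$$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le(105\,\eta)^2 .$$

*Its expected number of queries is at most*

$$T_\eta=1+2^{12}\rho\,\frac{L\Delta}{\eta^2}\Big(2^J+\frac{\sigma^2}{\eta^2}\Big),$$

*and it never makes more than $T_\eta+2L\Delta/\eta^2$ queries.*

We have not optimized the constants. When $n>4f$ we have $\delta\le\rho\le4\delta$. Closer to $n=3f$ the factor $\rho$ grows, and the variant in Appendix A.3 replaces it by a logarithm.

**Corollary 1.** *There is a universal constant $C$ such that, for all $n>3f$ and all $\epsilon>0$ with $\epsilon\ge C\kappa\zeta^2$, some $(f,\epsilon)$-resilient algorithm has cost at most $C\,\mathcal T(\epsilon)\log_2\frac{2n}{n-3f}$.*

**Comparison with MoNNA.** For $n>4f$ we have $\rho2^J\le1$. So even under a hard cap of $T$ queries per node, Theorem 1 gives the error

$$O\Big(\sqrt{\frac{\delta\sigma^2L\Delta}{T}}+\frac{L\Delta}{T}+\frac fn\zeta^2\Big).$$

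This recovers the rate of MoNNA for more faults and under a weaker assumption. It also removes MoNNA's term of order $n(1+\zeta^2/\sigma^2)/T$. In expectation, the noise-free part of the cost is at most $O(1+\sqrt\delta\,L\Delta/\epsilon)$, which for small $\delta$ is less than one gradient per iteration.

## 4 Convergence Analysis

### 4.1 Validated Mixing

After round $0$, a faulty node can only name sets of earlier messages. Every set of $n-f$ inputs yields an accurate proposal, whoever chose it. The later rounds take convex combinations of proposals and at least halve their diameter each time. Because the steps in (2) are normalized, the distance between correct models is bounded in every execution. This bound lets us work with average smoothness.

### 4.2 Dyadic Increments

Suppose that each node computes an increment with probability $p$. Its message then has variance of order $1/p$, and aggregation leaves a squared error of order $\rho/p$. The adversary chooses the direction of this error, so errors along a recursion add up in norm. With the parent structure of (1), each estimate inherits at most one error from each level below $J$. The rates $\mu_j$ make both these errors and their costs sum geometrically.

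## 5 Tightness of the Linear Overhead

**Theorem 2.** *There is a universal constant $c_*\in(0,1)$ with the following property. Let $n>3f$, and consider any $(f,\epsilon)$-resilient algorithm with cost $T\ge1$.*

*(a) We have $\epsilon\ge2\min\{\kappa\zeta^2,L\Delta\}$.*

*(b) Suppose that $0<\epsilon\le c_*L\Delta$ and that $d$ exceeds a fixed polynomial in $n$, $L\Delta/\epsilon$ and $\sigma^2/\epsilon$. Then $T\ge c_*\mathcal T(\epsilon)$. Moreover, the bound*

$$T\ge c_*\,\frac{1+f}{n}\Big(\frac{\sigma^2L\Delta}{\epsilon^2}+\frac{L\Delta}{\epsilon}\Big)\tag{3}$$

*already holds on instances in which all nodes have the same data distribution.*

The instances behind (3) satisfy the assumptions of Farhadkhani et al. (2023) with $\zeta=0$. Hence (3) proves their conjecture.

The hard loss has $\Theta(L\Delta/\epsilon)$ hidden directions that must be found in order. A query reveals the next direction with probability $p=\Theta(\epsilon/(\epsilon+\sigma^2))$. By freezing the first $f$ nodes that find a direction, the scheduler raises its price from about $1/p$ queries to about $(f+1)/p$. No node deviates from the algorithm, so signatures would not help.

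**Corollary 2.** *Let $f\ge1$, $n\ge(3+\beta)f$ and $T\ge2$. Up to factors depending only on $\beta>0$, the least error achievable with cost $T$ in every dimension is*

$$\min\Big\{L\Delta,\ \sqrt{\frac{\delta\sigma^2L\Delta}{T}}+\Big(\frac{\delta\zeta L\Delta}{T}\Big)^{2/3}+\frac{\delta L\Delta}{T}+\delta\zeta^2\Big\}.\tag{4}$$

Every vanishing term in (4) depends on $n$, $f$ and $T$ only through $nT/(1+f)$. Tolerating $f$ faults therefore divides the total gradient budget by $1+f$, up to constants.

## 6 Concluding Remarks

The gradient overhead of asynchronous robust learning is linear in $f$, and this is forced by the mere possibility of crashes. Our lower bound has three limits.

- The scheduler sees past samples. We make no claim about weaker schedulers, or about the synchronous version of the conjecture (Karimireddy et al., 2021).
- The term $(\delta\zeta L\Delta/T)^{2/3}$ is proved necessary under average smoothness only. The other terms of (4) remain necessary when every local loss is $L$-smooth.
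- When $n-3f=o(n)$, the logarithmic factor of Corollary 1 separates the two bounds.

---

# Appendix

**Organization.** Appendix A proves Theorem 1 and Corollary 1. Appendix B proves Theorem 2 and Corollary 2.

## A Convergence Proof for DyNNA

### A.1 Skeleton of the Proof of Theorem 1

**Notation.** For a family $y=(y^{(i)})_{i\in\mathcal C}$, let $\bar y$ be its mean, and put

$$\Gamma(y)=\frac1h\sum_{i\in\mathcal C}\|y^{(i)}-\bar y\|^2,\qquad \mathcal N(y)=\|\bar y\|+\sqrt{12\kappa\,\Gamma(y)}.$$

The map $\mathcal N$ is a seminorm. Since $1+12\kappa\le4n$, the Cauchy–Schwarz inequality gives

$$\mathcal N(y)\le2\sqrt n\,\max_{i\in\mathcal C}\|y^{(i)}\|.\tag{5}$$

We write $\nabla_t=\nabla Q(\bar\theta_t)$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

**Step-I: Coordination.**

**Lemma 1.** *For every $S$ of size $n-f$, and whatever the vectors of the nodes outside $\mathcal C$, we have $\|\mathrm{Agg}(y_S)-\bar y\|^2\le12\kappa\,\Gamma(y)$.*

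A proposal is *valid* if it is the value of a round-$1$ message accepted by some non-faulty node.

**Lemma 2.** *Every non-faulty node completes every iteration $t$. Its pair $(\theta_{t+1}^{(i)},v_t^{(i)})$ is a convex combination of valid proposals. In each of the two components, the diameter of these pairs is at most $2^{-K}$ times the diameter of the valid proposals.*

**Step-II: Parameter drift.**

**Lemma 3.** *For all $t$ and all $i,i'\in\mathcal C$,*

$$\|\theta_t^{(i)}-\theta_t^{(i')}\|\le\frac{\gamma}{16n^2},\qquad \|\bar\theta_{t+1}-\bar\theta_t\|\le\frac98\gamma.$$

*Moreover, the aggregate of the models in (2) is within $\gamma/8$ of $\bar\theta_t$.*

Since $Q^{(i)}$ is $\sqrt nL$-smooth, it follows that

$$\|\nabla Q^{(i)}(\theta_t^{(i)})-\nabla Q^{(i)}(\bar\theta_t)\|\le\frac{\eta}{16n^{3/2}}.\tag{6}$$

**Step-III: Estimation error.** Put $e_t=\mathcal N(z_t-\nabla_t)$. By Lemma 1,

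$$\|v_S-\nabla_t\|\le e_t\quad\text{for every valid proposal of iteration }t.\tag{7}$$

**Lemma 4.** *Under the conditions of Theorem 1, $\|e_t\|_{L^2}\le10\eta$ for all $t<R$.*

**Step-IV: Descent.**

**Lemma 5.** *For any random variables $e_t$ that satisfy (7), and every $i\in\mathcal C$,*

$$\|\nabla Q(\hat\theta^{(i)})\|_{L^2}\le5\eta+10\max_{t<R}\|e_t\|_{L^2}.$$

The proofs of Lemmas 2, 3 and 5 do not depend on how $z_t^{(i)}$ is computed, or on the rule that defines $v_S$.

### A.2 Proof of Theorem 1

Lemma 2 gives termination. Lemmas 4 and 5 give the error bound.

At most $(R-1)2^{-j}\le2^{-j}L\Delta/\eta^2$ iterations $t\ge1$ have level $j$. Each uses at most $2p_jB_j\le4\mu_j$ queries in expectation, and at most $2B_j\le2+2\mu_j$ queries in every execution. Since $\sum_{j\ge0}2^{-j/2}<3.5$,

$$\sum_{j=0}^J\frac{4\mu_j}{2^j}=1024\rho\sum_{j=0}^J\Big(2^{(j+J)/2}+2^{-j/2}\frac{\sigma^2}{\eta^2}\Big)\le3584\rho\Big(2^J+\frac{\sigma^2}{\eta^2}\Big).$$

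Iteration $0$ uses at most $1+256\rho\sigma^2/\eta^2$ queries. As $L\Delta/\eta^2\ge1$, both cost bounds follow. ∎

### A.3 Convergence for $3f<n\le4f$

For a finite family of vectors, let $\mathrm{Med}$ return the member that is the center of the smallest ball containing more than half of the family. This rule is due to Nemirovski and Yudin; see Hsu and Sabato (2016).

If more than half of the vectors lie within distance $u$ of a point $y$, then $\mathrm{Med}$ lies within $3u$ of $y$. Indeed, the selected ball has radius at most $2u$ and contains one of those vectors.

In the present range, $\kappa\ge1$. Put $k=\lceil\log_2(12\kappa)\rceil$ and change DyNNA in two places:

- The vector $z_t^{(i)}$ is $\mathrm{Med}$ of $2k$ batch means at $\theta_t^{(i)}$, each formed from $1+\lfloor144\sigma^2/\eta^2\rfloor$ fresh queries.
- In (2), $v_S=\mathrm{Med}((z_t^{(i)})_{i\in S})$.

**Proposition 1.** *Under the conditions of Theorem 1, with $3f<n\le4f$, this variant has error at most $(105\eta)^2$. Each node makes at most $2kR(1+144\sigma^2/\eta^2)$ queries.*

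*Proof.* The cost is immediate. Let $\nu^{(i)}=z_t^{(i)}-\nabla Q^{(i)}(\theta_t^{(i)})$. Given the query point, the batch means are independent, and each has mean squared error at most $(\eta/12)^2$. If $\|\nu^{(i)}\|>3u$, then at least $k$ of them have error greater than $u$. By Chebyshev's inequality,

$$\Pr(\|\nu^{(i)}\|>3u)\le\binom{2k}{k}\Big(\frac{\eta}{12u}\Big)^{2k}\le\Big(\frac{\eta}{6u}\Big)^{2k}.$$

Integrating this tail gives $\mathbb E\|\nu^{(i)}\|^k\le2(\eta/2)^k$.

Put $m=n-3f\le f$. Let $I\subseteq\mathcal C$ index the $\lceil m/2\rceil$ largest values of $\|z_t^{(i)}-\nabla_t\|$, and let $r_t$ be the smallest of these values. A set $S$ of size $2f+m$ has at least $f+m$ correct members. Fewer than $m/2$ of their vectors are farther than $r_t$ from $\nabla_t$. So more than half of the vectors in $S$ are within $r_t$ of $\nabla_t$, and (7) holds with $e_t=3r_t$.

We have $h/|I|\le6\kappa$. Bound $r_t$ by the mean over $I$, and apply Hölder's inequality, Assumption 3 and (6):

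$$r_t\le\sqrt{6\kappa}\,\zeta+\frac\eta{16}+\Big(\frac{6\kappa}{h}\sum_{i\in\mathcal C}\|\nu^{(i)}\|^k\Big)^{1/k}.$$

Since $k\ge2$, the last term has $L^2$ norm at most $(12\kappa)^{1/k}\eta/2\le\eta$. Hence $\|e_t\|_{L^2}\le9\eta$, and Lemma 5 applies. ∎

### A.4 Proof of Corollary 1

If $\epsilon\ge2L\Delta$, output $\theta_0$. Otherwise take $\eta=\sqrt\epsilon/105$, which meets the conditions of Theorem 1 once $C\ge12\cdot105^2$.

For $n>4f$, use Theorem 1 with $\rho\le4\delta$ and $2^J\le1+\min\{\zeta/\eta,\delta^{-1/2}\}$. For $n\le4f$, use Proposition 1 with $\delta\ge1/4$ and $k\le2+\log_2\frac{2n}{n-3f}$. ∎

### A.5 Proof of Lemma 1

For a set $A$ of indices, let $\bar y_A$ be the mean of its vectors and let $W(A)=\sum_{i\in A}\|y^{(i)}-\bar y_A\|^2$. Let $I\subseteq A$ be nonempty. The between-group sum of squares of the partition $(I,A\setminus I)$ is at most $W(A)$, which gives

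$$\|\bar y_I-\bar y_A\|^2\le\frac{|A|-|I|}{|A|\,|I|}\,W(A).\tag{8}$$

Choose $A'\subseteq S\cap\mathcal C$ of size $n-2f$. The mean over $i\in A'$ of $\sum_{i'\in A'}\|y^{(i')}-y^{(i)}\|^2$ equals $2W(A')$, and $W(A')\le W(\mathcal C)=h\Gamma(y)$. The group $A$ selected by $\mathrm{Agg}$ therefore satisfies $W(A)\le2h\Gamma(y)$.

Let $I=A\cap\mathcal C$, so that $|I|\ge n-3f$. Apply (8) to $I\subseteq A$ and to $I\subseteq\mathcal C$. Using $h\le2(n-2f)$, we get

$$\|\bar y_I-\bar y_A\|^2\le4\kappa\Gamma(y),\qquad\|\bar y_I-\bar y\|^2\le2\kappa\Gamma(y).$$

The lemma follows because $(2+\sqrt2)^2<12$. ∎

### A.6 Proof of Lemma 2

By reliable broadcast and induction on the round, a message accepted by one non-faulty node is eventually accepted by all of them, with the same value. A non-faulty node names only messages it has accepted, so its own messages are eventually accepted by all. There are at least $n-f$ non-faulty nodes. By induction on the iteration and the round, none of them waits forever.

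Every value is a convex combination of valid proposals. Two sets of $n-f$ senders each have at most $f$ members outside the other. Pair up these members. The two means then differ by at most $f/(n-f)\le1/2$ times the diameter of the previous values, in each component. This contraction occurs $K$ times: in rounds $2,\dots,K$ and in the update. ∎

### A.7 Proof of Lemma 3

The first bound holds at $t=0$. Assume it at $t$. By Lemma 1, the aggregate of the models is within $2\sqrt n\,\gamma/(16n^2)\le\gamma/8$ of $\bar\theta_t$. So every valid $\theta_S^+$ is within $9\gamma/8$ of $\bar\theta_t$, and by convexity so is $\bar\theta_{t+1}$. By Lemma 2, the new models have diameter at most $2^{-K}\cdot9\gamma/4\le\gamma/(16n^2)$. ∎

### A.8 Proof of Lemma 4

Write $x_t=\|e_t\|_{L^2}$. By (7) and Lemma 2, for all $i,i'\in\mathcal C$,

$$\|v_t^{(i)}-\nabla_t\|\le e_t,\qquad\|v_t^{(i)}-v_t^{(i')}\|\le2^{1-K}e_t.\tag{9}$$

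**Step i: the noise.** Fix $t\ge1$ with level $j$ and parent $s$. Put

$$a^{(i)}=\begin{cases}\nabla Q^{(i)}(\theta_t^{(i)})-\nabla Q^{(i)}(\theta_s^{(i)})&\text{if }j<J,\\ \nabla Q^{(i)}(\theta_t^{(i)})-v_s^{(i)}&\text{if }j=J,\end{cases}\qquad A=\Big(\frac1h\sum_{i\in\mathcal C}\mathbb E\|a^{(i)}\|^2\Big)^{1/2}.$$

Steps ii and iii show, by induction on $t$, that $A$ is finite. Define $\nu^{(i)}$ by $z_t^{(i)}=v_s^{(i)}+a^{(i)}+\nu^{(i)}$. Then $\nu^{(i)}$ is the sum of $(\xi/p_j-1)a^{(i)}$ and of at most $2B_j$ query errors, each multiplied by $\pm\xi/(p_jB_j)$.

A slow node's model can depend on samples that faster nodes have already drawn in iteration $t$. We therefore do not assume that the $\nu^{(i)}$ are independent. Instead, list all random draws of the execution in chronological order. Each summand above is created by one draw and has conditional mean zero given everything before that draw. Distinct summands, of the same node or of different nodes, are thus orthogonal martingale differences. Since $p_jB_j\ge\mu_j$,

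$$V:=\frac1h\sum_{i\in\mathcal C}\mathbb E\|\nu^{(i)}\|^2\le\frac{1-p_j}{p_j}A^2+\frac{2\sigma^2}{\mu_j},\qquad\mathbb E\|\bar\nu\|^2=\frac Vh.\tag{10}$$

For $j=J$, the factor $2$ can be dropped. Using $\mathbb E\,\Gamma(\nu)\le V$ and $1/h+\kappa\le\rho$, we obtain

$$\|\mathcal N(\nu)\|_{L^2}\le\big(h^{-1/2}+\sqrt{12\kappa}\big)\sqrt V\le\sqrt{13\rho V}.\tag{11}$$

At $t=0$, take $\nu^{(i)}=z_0^{(i)}-\nabla Q^{(i)}(\theta_0)$. The same argument gives (11) with $V\le\eta^2/(256\rho)$.

**Step ii: level $J$.** Here

$$z_t^{(i)}-\nabla_t=\big(\nabla Q^{(i)}(\bar\theta_t)-\nabla_t\big)+\big(\nabla Q^{(i)}(\theta_t^{(i)})-\nabla Q^{(i)}(\bar\theta_t)\big)+\nu^{(i)}.$$

The first family has mean zero, so its seminorm is at most $\sqrt{12\kappa}\,\zeta\le\eta$. The second has seminorm at most $\eta/8$, by (5) and (6). In particular, $x_0\le4\eta$.

For $t\ge1$, Assumption 3, Lemma 3, (6) and (9) give

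$$A\le\zeta+\tfrac54\,2^J\eta+x_s.$$

If $p_J=1$, the first term of the bound on $V$ in (10) vanishes. If $p_J<1$, then $256\rho4^J\le\mu_J<1$, so $2^{J+1}<\rho^{-1/2}$. The definition of $J$ then forces $\zeta<2^{J+1}\eta$. Moreover, $13\rho(1-p_J)/p_J\le4^{-J}/16$. In both cases,

$$\sqrt{13\rho V}\le\tfrac{13}{16}\eta+\tfrac14x_s+\tfrac14\eta.$$

Hence $x_t\le3\eta+x_s/4$. The parent also has level $J$, so by induction $x_t\le4\eta$ at every iteration of level $J$.

**Step iii: level $j<J$.** Now $J\ge1$, so $2^J\eta\le\zeta$. Let $D^{(i)}=\nabla Q^{(i)}(\bar\theta_t)-\nabla Q^{(i)}(\bar\theta_s)$, whose mean is $\bar D=\nabla_t-\nabla_s$. By Assumption 1 and Lemma 3, the root mean square of the $D^{(i)}$ is at most $\frac98\,2^j\eta$. Write

$$z_t^{(i)}-\nabla_t=(v_s^{(i)}-\nabla_s)+(D^{(i)}-\bar D)+(a^{(i)}-D^{(i)})+\nu^{(i)}.$$

We bound the four families in turn.

- By (9), $\mathcal N(v_s-\nabla_s)\le(1+2\sqrt n\,2^{1-K})e_s\le(1+\frac1{16n})e_s$.
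- Since $2^J\eta\le\zeta$, we have $\mathcal N(D-\bar D)\le\frac98\,2^{j-J}\sqrt{12\kappa}\,\zeta\le\frac98\,2^{j-J}\eta$.
- By (5) and (6), $\mathcal N(a-D)\le\eta/(4n)$.
- We have $A\le\frac54\,2^j\eta$, so $V\le2(4^j\eta^2+\sigma^2)/\mu_j$. By (11), $\|\mathcal N(\nu)\|_{L^2}\le\frac\eta3(2^{-(J-j)/4}+2^{-j/4})$.

Therefore

$$x_t\le\Big(1+\frac1{16n}\Big)x_s+\eta\Big(\frac98\,2^{j-J}+\frac1{4n}+\frac{2^{-(J-j)/4}+2^{-j/4}}3\Big).$$

Along the chain of parents of $t$, the level increases strictly until it reaches $J$. So each level below $J$ occurs at most once. We have $J\le n$, because $\rho\ge1/n$. Also $(1+\frac1{16n})^n\le\frac{16}{15}$ and $\sum_{l\ge1}2^{-l/4}<5.5$. Unrolling the recursion gives

$$x_t\le\frac{16}{15}\Big(4+\frac98+\frac14+4\Big)\eta=10\eta.\qquad∎$$

### A.9 Proof of Lemma 5

If $\|v-\nabla_t\|\le e_t$, then $\langle\nabla_t,v/\|v\|\rangle\ge\|\nabla_t\|-2e_t$. This also holds for $v=0$. By Lemma 3, every valid proposal therefore satisfies

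$$\langle\nabla_t,\theta_S^+-\bar\theta_t\rangle\le-\tfrac78\gamma\|\nabla_t\|+2\gamma e_t .$$

The inequality passes to the convex combination $\bar\theta_{t+1}$. By smoothness,

$$Q(\bar\theta_{t+1})\le Q(\bar\theta_t)-\tfrac78\gamma\|\nabla_t\|+2\gamma e_t+\tfrac{81}{128}L\gamma^2.$$

Let $E=(\frac1R\sum_{t<R}e_t^2)^{1/2}$. Sum over $t$, and use $L\gamma=\eta$ and $\Delta/(\gamma R)\le\eta$. In every execution,

$$\frac1R\sum_{t<R}\|\nabla_t\|\le2\eta+3E,\qquad\text{and so}\qquad\frac1R\sum_{t<R}\|v_t^{(i)}\|\le2\eta+4E.$$

Let $I$ be the set of $\lceil R/2\rceil$ iterations selected by node $i$. For $t\in I$, at least $R/2$ of the node's estimates have norm at least $\|v_t^{(i)}\|$. Hence $\|v_t^{(i)}\|\le4\eta+8E$. With Lemma 3, this gives $\|\nabla Q(\theta_t^{(i)})\|\le5\eta+8E+e_t$. Consequently,

$$\Big(\frac1{|I|}\sum_{t\in I}\|\nabla Q(\theta_t^{(i)})\|^2\Big)^{1/2}\le5\eta+(8+\sqrt2)E.$$

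The left side is determined before the final draw of node $i$, so its $L^2$ norm equals $\|\nabla Q(\hat\theta^{(i)})\|_{L^2}$. Finally, $\|E\|_{L^2}\le\max_t\|e_t\|_{L^2}$. ∎

## B Proof of the Lower Bounds

By translation, we take $\theta_0=0$.

### B.1 Skeleton of the Proof of Theorem 2(b)

**Step-I: The hard loss.** The chain, the smooth cutoff and the random embedding below are adapted from Carmon et al. (2020) and Arjevani et al. (2023). We prove the properties we use.

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(t)=\pi+2\arctan t$. For $x\in\mathbb R^M$ and $1\le k\le M$, with the convention $x_0=1$, define

$$H_k(x)=\Psi(-x_{k-1})\Phi(-x_k)-\Psi(x_{k-1})\Phi(x_k),\qquad H=\sum_{k=1}^MH_k,$$

$$\chi_k(x)=\Big(1-\sum_{j\ge k}(4|x_j|-1)_+^3\Big)_+^3,\qquad G_k=H_k\chi_k .$$

The partial derivatives of $H$ are bounded by a universal constant $c_0$. Put $b=5(c_0\sqrt M+1)$ and $r=12b^2$. For a $d\times M$ matrix $U$ with orthonormal columns $u_1,\dots,u_M$, let

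$$P(\theta)=\frac{\theta}{\sqrt{1+\|\theta\|^2/r^2}},\qquad X(\theta)=U^\top P(\theta),$$

$$Q_*(\theta)=H(X(\theta))+\frac{\|\theta\|^2}{10},\qquad g_k=G_k\circ X.$$

A data point is a weight vector $w\in[0,\infty)^M$, and its loss is

$$q(\theta,w)=Q_*(\theta)+\sum_{k=1}^M(w_k-1)g_k(\theta).$$

Let $X^{<k}$ be $X$ with coordinates $k,\dots,M$ set to zero. The *truncated loss* is

$$q_k(\theta,w)=\frac{\|\theta\|^2}{10}+\sum_{j<k}\big(H_j+(w_j-1)G_j\big)\big(X^{<k}(\theta)\big)+w_kH_k(X(\theta)).$$

It depends only on $u_1,\dots,u_k$ and $w_1,\dots,w_k$. When $w_k=0$, it does not depend on $u_k$.

**Lemma 6.** *The functions $Q_*$ and $g_k$ are $C^2$. There is a universal constant $c\ge1$ such that:*

1. *$\|\nabla^2Q_*\|\le c$ and $Q_*(0)-\inf Q_*\le cM$.*
2. *$|g_k|$, $\|\nabla g_k\|$ and $\|\nabla^2g_k\|$ are at most $c$. At each $\theta$, all three vanish except for at most one index $k$.*
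3. *If $|X_M(\theta)|<1$, then $\|\nabla Q_*(\theta)\|\ge1/2$.*
4. *If $|X_j(\theta)|<1/4$ for all $j\ge k$, then $\nabla q(\theta,w)=\nabla q_k(\theta,w)$.*

**Step-II: Two random instances.** Draw $U$ uniformly. Given $p\in(0,1]$, choose the data in one of two ways, independently of $U$.

- *Noisy instance.* At every node, $w=(\xi/p,\dots,\xi/p)$ with $\xi\sim\mathrm{Bernoulli}(p)$.
- *Heterogeneous instance.* Here $ph$ is an integer. Draw independent uniform subsets $A_1,\dots,A_M$ of $\{1,\dots,h\}$, each of size $ph$. Node $i$ has the single data point given by $w_k^{(i)}=\mathbf 1\{i\in A_k\}/p$.

In both cases, the average loss of $\mathcal C=\{1,\dots,h\}$ is $Q_*$.

**Step-III: The freezing scheduler.** All nodes follow the algorithm. The attack has stages $k=1,\dots,M$, and each stage starts with no frozen node. The scheduler activates the unfrozen nodes in cyclic order and delivers to each its oldest pending message.

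A query in stage $k$ is a *hit* if its sample has $w_k\ne0$. A node that makes a hit is frozen at once. At the $(f+1)$-th hit, the stage ends and all frozen nodes are released.

The attack stops when stage $M$ ends or when all unfrozen nodes have output. From then on, all nodes are activated in cyclic order.

**Lemma 7.** *Consider an algorithm that satisfies item 1 of Definition 1. The freezing scheduler is admissible. Let*

$$N=\frac{M(f+1)}{16p},\qquad d\ge M+128(N+n)M^2r^2 .$$

*For either instance, suppose that the expected total number of queries is at most $N/8$. Then, with probability at least $1/2$, at least $n-f$ nodes output points at which $\|\nabla Q_*\|\ge1/2$.*

### B.2 Proof of Theorem 2(b)

Put $a=5\sqrt\epsilon$. For a scale $\ell>0$, use the loss $(a^2/\ell)\,q(\ell\theta/a,w)$. This multiplies gradients by $a$, Hessians by $\ell$ and gaps by $a^2/\ell$. Lemma 7 applies after this change of variables.

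Suppose that Assumptions 1–4 hold for every realization of the scaled instance and for *every* set of $h$ nodes. No node is faulty, so each node belongs to a possible set of correct nodes. Each therefore makes at most $T$ queries in expectation.

Assume that $nT\le N/8$. By Lemma 7, with probability at least $1/2$, at least $n-2f\ge h/2$ nodes of $\mathcal C=\{1,\dots,h\}$ output points with gradient norm at least $a/2$. The expected squared gradient norm, averaged over $\mathcal C$ and over the instance, is then at least $a^2/16>\epsilon$. This contradicts resilience. Hence

$$T>\frac N{8n}=\frac{\delta M}{128p}.\tag{12}$$

It remains to choose the parameters.

**Noisy instance.** Take

$$\frac1p=1+\frac{\sigma^2}{c^2a^2},\qquad\ell=\frac Lc,\qquad M=\Big\lfloor\frac{L\Delta}{c^2a^2}\Big\rfloor.$$

All local objectives coincide. By Lemma 6, they are $L$-smooth and have gap at most $\Delta$. The variance of a query is at most $a^2c^2(1-p)/p=\sigma^2$. If $c_*$ is small enough, then $M\ge1$, and (12) gives (3).

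**Heterogeneous instance.** Let $\omega=\min\{\zeta/\sqrt\epsilon,\delta^{-1/2}\}$. We show that $T=\Omega(\delta\omega L\Delta/\epsilon)$. If $\zeta^2<2c^2a^2$, then $\omega=O(1)$ and (3) suffices. Otherwise take

$$p=\frac1h\max\Big\{f+1,\Big\lceil\frac{2c^2a^2h}{\zeta^2}\Big\rceil\Big\},\qquad\ell=\frac{L\sqrt p}{3c},\qquad M=\Big\lfloor\frac{L\Delta\sqrt p}{9c^2a^2}\Big\rfloor.$$

Then $\delta\le p\le1$ and $p\le\frac32\delta+2c^2a^2/\zeta^2$. In particular, $p^{-1/2}=\Omega(\omega)$.

If $M=0$, then $L\Delta/\epsilon=O(\delta^{-1/2})$. So $\delta\omega L\Delta/\epsilon=O(1)$, and $T\ge1$ suffices.

Let $M\ge1$, and let $\mathcal C'$ be any set of $h$ nodes. For every $k$,

$$\frac1h\sum_{i\in\mathcal C'}(w_k^{(i)}-1)^2\le\frac1p+1\le\frac2p,\qquad0\le\frac1h\sum_{i\in\mathcal C'}w_k^{(i)}\le1 .$$

Queries are noiseless, so Assumption 2 holds. Items 1 and 2 of Lemma 6 give the other assumptions for $\mathcal C'$.

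- The heterogeneity is at most $2c^2a^2/p\le\zeta^2$.
- At each point, the mean squared operator norm of the local Hessians is at most $\ell^2(2c^2+4c^2/p)\le L^2$. Integrating along a segment and using Jensen's inequality gives Assumption 1.
- Before scaling, the average loss of $\mathcal C'$ differs from $Q_*$ by at most $c$. After scaling, its gap is at most $3cMa^2/\ell\le\Delta$.

Now (12) gives $T=\Omega(\delta L\Delta/(\epsilon\sqrt p))=\Omega(\delta\omega L\Delta/\epsilon)$. Together with (3) and $T\ge1$, this yields $T\ge c_*\mathcal T(\epsilon)$. In both instances, the dimension required by Lemma 7 is polynomial in $n$, $L\Delta/\epsilon$ and $\sigma^2/\epsilon$. ∎

### B.3 Proof of Theorem 2(a)

We use a partition argument in the style of El-Mhamdi et al. (2021) and Karimireddy et al. (2022). Assume $f\ge1$, since otherwise there is nothing to prove. Put

$$q(\theta,x)=\frac L2\|\theta\|^2+x\,\theta[1],\qquad\mu=\sqrt{2\min\{\kappa\zeta^2,L\Delta\}},\qquad a=\frac{h\mu}{2f},$$

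where $\theta[1]$ is the first coordinate. Split the nodes into sets $Z_+$, $Z_-$ and $Y$ of size $f$, and a set $Z_0$ of size $n-3f$. The nodes of $Z_+$, $Z_-$ and $Z_0$ hold the single data points $a$, $-a$ and $0$, respectively. The nodes of $Y$ hold $a$ in instance $+$ and $-a$ in instance $-$.

All nodes follow the algorithm. The scheduler activates the nodes outside $Y$ in cyclic order, and activates $Y$ only after all of them have output. This happens almost surely, because $Y$ could have crashed. The output $\hat\theta$ of a fixed node in $Z_0$ therefore has the same law in both instances.

In instance $\pm$, take $\mathcal C=Z_\pm\cup Z_0\cup Y$. Its data have mean $\pm\mu$ and variance $\mu^2/(2\kappa)\le\zeta^2$. Its gap is $\mu^2/(2L)\le\Delta$. So the assumptions hold in both instances, and

$$2\epsilon\ge\mathbb E(L\hat\theta[1]+\mu)^2+\mathbb E(L\hat\theta[1]-\mu)^2\ge2\mu^2.\qquad∎$$

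### B.4 Proof of Corollary 2

For the upper bound, note that $\kappa\le\rho=O_\beta(\delta)$ and $2^J\le1+\zeta/\eta$. Let $\eta^2$ be a large multiple, depending on $\beta$, of the sum in (4). If $\eta^2>L\Delta$, output $\theta_0$. Otherwise Theorem 1 applies, with $T_\eta\le1+T/2\le T$.

For the lower bound, we may assume $0<\epsilon\le c_*L\Delta$. Theorem 2(a) gives $\epsilon\ge2\kappa\zeta^2\ge\delta\zeta^2$. The minimum in $\mathcal T(\epsilon)$ therefore equals $\zeta/\sqrt\epsilon$. Solving each term of Theorem 2(b) for $\epsilon$ gives the other three terms of the sum. ∎

### B.5 Proof of Lemma 6

**Item 1.** Each $H_k$ involves at most two consecutive coordinates and is bounded together with its first two derivatives. So $|H|=O(M)$ and $\|\nabla H\|\le c_0\sqrt M$. The Hessian of $H$ is tridiagonal with bounded entries, so its operator norm is bounded. Direct differentiation gives

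$$\|P\|\le r,\qquad\|DP\|\le1,\qquad\|D^2P\|\le6/r,\qquad P(0)=0,\qquad DP(0)=I.$$

Since $r\ge\sqrt M$, the chain rule gives item 1.

**Item 2.** Let $s(x)$ be the sum in the definition of $\chi_k$. Where $s\ge1$, the function $\chi_k$ and its first two derivatives vanish. Where $s<1$, we have $\|\nabla s\|^2\le144s\le144$ and $\|\nabla^2s\|\le96$. Hence $G_k$ and $g_k$ are bounded together with their first two derivatives.

If $G_k$ or one of these derivatives is nonzero at $x$, then $|x_{k-1}|>1/2$, and $|x_j|<1/2$ for all $j\ge k$. At most one $k$ has this property.

**Item 3.** Write $x=X(\theta)$, so that $\nabla Q_*(\theta)=DP(\theta)^\top U\nabla H(x)+\theta/5$. If $\|\theta\|\ge b$, this has norm at least $b/5-c_0\sqrt M=1$.

Suppose $\|\theta\|<b$, and let $j\ge1$ be the first index with $|x_j|<1$. Then $|x_{j-1}|\ge1$. All partial derivatives of all the $H_k$ are nonpositive, and $\partial_jH_j(x)=-\Phi'(x_j)\le-1$. Hence $\partial_jH(x)\le-1$. Moreover,

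$$\|DP(\theta)-I\|\,\|\nabla H(x)\|\le\frac{6b}r\cdot\frac b5=\frac1{10},\qquad\|P(\theta)-\theta\|\le\frac{3b^2}r=\frac14.$$

It follows that $\langle u_j,\nabla Q_*(\theta)\rangle\le-1+\frac1{10}+\frac15\cdot\frac54<-\frac12$.

**Item 4.** The hypothesis holds on a neighborhood of $\theta$. On that neighborhood, $H_j=G_j=0$ for $j>k$, and $G_k=H_k$. For $j<k$, the functions $H_j$ and $G_j$ take the same values at $X$ and at $X^{<k}$. So $q=q_k$ there. ∎

### B.6 Proof of Lemma 7

**Step i: admissibility.** Fix the instance. It suffices to show that the attack stops almost surely. The frozen set changes only finitely often. If the attack continued forever with positive probability, there would be a fixed step $\tau$ and a fixed set $Y$, with $|Y|\le f$, such that the following event has positive probability: the attack never stops, and the frozen set equals $Y$ from step $\tau$ on.

Consider a second adversary, whose faulty set is $Y$. It copies the first execution up to step $\tau$, then crashes $Y$ and continues the cyclic schedule among the other nodes. This adversary is admissible. On the event above the two executions coincide, so some non-faulty node never outputs. This contradicts item 1 of Definition 1.

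**Step ii: an ideal execution.** Run the attack with the same randomness, but answer every query of stage $k$ with $\nabla q_k$. Call queries and outputs *points*.

In this execution, the answers before stage $k$ do not depend on $u_k,\dots,u_M$. In stage $k$, only the answers to hits depend on these vectors, and their recipients take no further step in that stage. The scheduler does not read the answers. Condition on $u_1,\dots,u_{k-1}$ and on all randomness other than $U$. This determines whether the $l$-th point is produced in stage $k$ and, if so, its value $\theta$.

For $j\ge k$, the vector $u_j$ is then uniform on the unit sphere of a subspace of dimension $d-k+1$. Since $\|P(\theta)\|\le r$, Chebyshev's inequality gives

$$\Pr\big(|X_j(\theta)|\ge\tfrac14\big)\le\frac{16r^2}{d-M}.$$

Take a union bound over $l\le N+n$ and over $k,j\le M$. With probability at least $7/8$, the following event $\mathcal E_1$ holds: each of the first $\lfloor N\rfloor+n$ ideal points has $|X_j|<1/4$ for all $j$ greater than or equal to its stage.

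**Step iii: most stages are long.** In the ideal execution, we claim that the first $l$ queries of stage $k$ contain at most $lp$ hits in expectation. For the noisy instance, each query is a hit with probability $p$ given the past, so the claim holds.

For the heterogeneous instance, condition on all randomness other than $A_k$. This determines the execution before stage $k$. Within stage $k$, only the first query of a node can be a hit, since a node that misses once misses always. List the nodes of $\{1,\dots,h\}$ in the order of their first queries in the stage, and append the remaining ones in increasing order. Each entry of the list is determined by which earlier entries belong to $A_k$. The list thus reveals $A_k$ by sampling without replacement, and each entry belongs to $A_k$ with probability $p$. The claim follows.

Call a stage *short* if it ends after at most $(f+1)/(8p)$ queries. Ending a stage takes $f+1$ hits. By Markov's inequality, each stage is short with probability at most $1/8$. By Markov's inequality again, the event $\mathcal E_2$ that fewer than $M/2$ stages are short has probability at least $3/4$.

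**Step iv: conclusion.** Let $\mathcal E_3$ be the event that the real execution makes at most $N$ queries. By hypothesis, it has probability at least $7/8$. So $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1/2$.

On this event, the real execution has at most $\lfloor N\rfloor+n$ points. By item 4 of Lemma 6 and induction on the steps, it coincides with the ideal execution throughout the attack.

If stage $M$ ended, more than $M/2$ stages would each contain more than $(f+1)/(8p)$ queries, for a total greater than $N$. The attack therefore stops because all unfrozen nodes have output. There are at least $n-f$ such nodes. By $\mathcal E_1$, each of their outputs has $|X_M|<1/4$. Item 3 of Lemma 6 then gives $\|\nabla Q_*\|\ge1/2$ at each of these outputs. ∎
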